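\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pto}{\stackrel{p}{\to}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\bf Dynamic Factor Models, Idiosyncratic Unit Roots,\\ and the Number of Error Correction Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The paper studies estimation of impulse responses in Dynamic Factor Models with $n$ series and $T$ observations. The $r$ factors are $I(1)$ and driven by $q<r$ shocks, $d$ of them transitory, and a non-vanishing share of the idiosyncratic components has a unit root. Generically the factors obey a finite Vector Error Correction Mechanism (VECM) with $c=r-q+d$ error terms, and the standard estimator fits it to principal components by Johansen's method. We give necessary and sufficient conditions for consistency of this estimator, for every lag order and every number of error terms. Consistency at all horizons requires the {\it least} number of error terms compatible with the lag order. As soon as the lag order is not minimal, this number is $d$, and using the true cointegration rank $c$ makes the long-run responses inconsistent. Moreover, if $d>0$, no VECM or VAR of bounded order fitted to the principal components is consistent unless $T/n\to0$. We then construct an explicit estimator which converges uniformly in the horizon at the optimal rate $T^{-1/2}+n^{-1}$, for any number of idiosyncratic unit roots and any relative size of $n$ and $T$.
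\end{abstract}

\section{Introduction}

Large-dimensional Dynamic Factor Models are a standard tool for measuring the response of many macroeconomic variables to a few common shocks, see Forni et al.\ (2009). For $I(1)$ data the model is
\begin{equation}\label{model}
x_t=\Lambda F_t+\epsilon_t,\qquad \Delta F_t=U(L)u_t,
\end{equation}
where $\Delta=1-L$, the observables $x_t$ and the idiosyncratic components $\epsilon_t$ have dimension $n$, the factors $F_t$ have dimension $r$ and the shocks $u_t$ have dimension $q$. The case usually found in applications is the singular one, $q<r$. Then $F_t$ is cointegrated, with rank $c=r-q+d$, where $d$ is the number of transitory shocks.

Building on Anderson and Deistler (2008), Barigozzi, Lippi and Luciani (2015), henceforth BLL, prove that for generic rational $U(L)$ the factors obey a finite VECM
\begin{equation}\label{vecm}
\Delta F_t=\mu+\alpha\beta'F_{t-1}+A_1^*\Delta F_{t-1}+\cdots+A^*_{p-1}\Delta F_{t-p+1}+Ku_t
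\end{equation}
with $c$ error terms; see also Deistler and Wagner (2017). The purpose of this theorem is estimation. One extracts the factors by principal components, fits \eqref{vecm} by the method of Johansen (1991) and inverts it. By analogy with Phillips (1998), imposing the true cointegration rank should give consistent responses at long as well as short horizons.

BLL make two further observations. The first is that \eqref{vecm} is not unique: the number of error terms can be anywhere between $d$ and $c$. They report that $c$ works best in their experiments. The second is that in macroeconomic panels $\epsilon_t$ cannot be assumed stationary. We show that the second fact decides the choice left open by the first, and that it decides for the smallest number of terms.

An example shows why. Let $f_t$ be a random walk and $F_t=(f_t\ \,f_{t-1})'$, so that $c=1$ and $d=0$. Up to a linear transformation, the estimated factors are approximately $y_t=F_t+n^{-1/2}w_t$, where $w_t$ is an $I(1)$ aggregate of idiosyncratic components. The error term $y_{1,t-1}-y_{2,t-1}$ and the lagged difference $\Delta y_{1,t-1}$ measure the same variable, $\Delta f_{t-1}$. If both are in the regression, the only information added by the error term is
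$$y_{1,t-2}-y_{2,t-1}=n^{-1/2}(w_{1,t-2}-w_{2,t-1}).$$
This is small, but canonical correlations do not depend on scale. Johansen's method therefore sees two independent trends, and is asked to find a cointegration vector between them. If instead the lagged difference is left out, the error term is needed, but it is measured with an error of order $(T/n)^{1/2}$, which is negligible only if $T/n\to0$.

Existing theory does not cover this situation. Bai and Ng (2004) estimate the factors with $I(1)$ idiosyncratic components, but not the impulse responses. Barigozzi, Lippi and Luciani (2021) prove consistency of the VECM with $c$ error terms when the number of $I(1)$ idiosyncratic components is $O(n^b)$, with $b<1$ and $Tn^{b-2}\to0$. Their rate is $\max(T^{1/2}n^{(b-2)/2},n^{(b-1)/2},T^{-1/2})$. However, they find unit roots in about half of the idiosyncratic components of their dataset.\footnote{We quote Section 2.2, Assumption 6 and Lemma 4 of the working-paper version, entitled ``Non-Stationary Dynamic Factor Models for Large Datasets''.} Barigozzi and Luciani (2019) also require a vanishing share of idiosyncratic unit roots. For stationary data, Forni et al.\ (2026) prove that a VAR which tends to singularity gives consistent impulse responses. Duffy and Hendry (2017) study integrated measurement errors in non-singular cointegrated systems.

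The results are presented in the following order. Section \ref{sec:model} states the assumptions and determines $\kappa(p)$, the least number of error terms in a representation of order $p$. We have $\kappa(p)=d$ whenever $p$ exceeds the minimal order $p_0$.

Section \ref{sec:vecm} contains our main result. With a non-vanishing share of idiosyncratic unit roots, the VECM of order $p$ with $k$ error terms is consistent at all horizons {\it if and only if}
\begin{equation}\label{iff}
p\ge p_0,\qquad k=\kappa(p),\qquad\text{and either $\kappa(p)=0$ or $T/n\to0$}.
\end{equation}
We obtain the limit law of the long-run responses when $k>\kappa(p)$, and prove that Johansen's canonical correlations estimate $\kappa(p)$, not $c$.

Condition \eqref{iff} leaves no consistent VECM in the case of greatest interest, in which there are transitory shocks and $T$ is comparable to $n$. Section \ref{sec:new} supplies an estimator for that case as well. It is computed from the differenced VECM, does not use $c$ or $d$, and has the optimal rate $T^{-1/2}+n^{-1}$ uniformly in the horizon. Section \ref{sec:end} summarizes. The longer proofs are in the Appendix.

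\section{Non-stationary Dynamic Factor Models}\label{sec:model}

\subsection{The factors and the idiosyncratic components}

We observe $x_0,\dots,x_T$. Limits are taken as $T\to\infty$ and $n=n(T)\to\infty$. The integers $r>q$ are fixed and known, and initial values are arbitrary. We write $\|\cdot\|$ for the spectral norm, $C$ for a constant independent of $n$ and $T$, and $\Rightarrow$ for convergence in distribution. Let $U(z)=\sum_jU_jz^j$ and
$$K=U_0,\qquad H_h=U_0+\cdots+U_h,\qquad H(z)=\frac{U(z)}{1-z},\qquad \gamma(j)=\E\,\Delta F_t\Delta F_{t-j}',$$
with $H_h=0$ for $h<0$. The response of $x_{t+h}$ to $u_t$ is $\Lambda H_h$.

\begin{assumption}\label{a1} \textbf{(Factors)}
(a) The $u_t$ are i.i.d., with mean zero, covariance $I_q$ and finite fourth moments. $U(z)$ is rational with no poles in $|z|\le1$, $\rank K=q$, $\rank U(1)=q-d>0$, and $\gamma(0)$ is non-singular.
(b) There is an $r\times r$ polynomial matrix $A(z)$ such that
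\begin{equation}\label{rep}
A(0)=I_r,\qquad A(z)U(z)=(1-z)K .
\end{equation}
The least degree of such a matrix is denoted by $p_0$.
\end{assumption}

\begin{assumption}\label{a2} \textbf{(Loadings and idiosyncratic components)}
$\Lambda'\Lambda/n\to I_r$ and $\Delta\epsilon_t=\sum_{j\ge0}D_{n,j}\nu_{t-j}$, with $\sum_j(1+j)\|D_{n,j}\|\le C$. The vector $\nu_t$ has dimension at most $Cn$. Its entries are i.i.d.\ across coordinates and time, with a fixed law having mean zero, unit variance and finite fourth moment, and are independent of the process $u_t$.
\end{assumption}

\begin{assumption}\label{a3} \textbf{(Idiosyncratic unit roots)}
(a) Let $w_t=n^{-1/2}\Lambda'\epsilon_t$. The autocovariances of $\Delta w_t$ converge to those of a stationary process $v_t$ whose long-run covariance matrix $\Omega_w$ is non-singular.
(b) $\sqrt T/n\to0$ and $\sqrt n\,\log T/T\to0$.
\end{assumption}

We add three comments.

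\begin{enumerate}
\item[C1.] Equation \eqref{rep} is equivalent to \eqref{vecm}, with $\alpha\beta'=-A(1)$. By Proposition 3 in BLL, it holds for generic parameters in every rational reduced-rank $I(1)$ family with given cointegration rank.
\item[C2.] Assumption \ref{a2} allows serial and cross-sectional dependence, and any mixture of $I(0)$ and $I(1)$ components. Non-singularity of $\Omega_w$ is what we mean by a non-vanishing share of unit roots. For example, it holds if the $\epsilon_{it}$ are mutually independent and, on a set of series whose loadings are by themselves pervasive, the long-run variances of $\Delta\epsilon_{it}$ are bounded away from zero.
\item[C3.] Assumption \ref{a3}(b) holds for $n=T^b$ with $1/2<b<2$. Thus $T/n$ may vanish, stay bounded or diverge. Assumption \ref{a3} is not used in Section \ref{sec:new}.
\end{enumerate}

\subsection{The least number of error terms}

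\begin{definition}\label{dkappa} \textbf{(Exact relations)}
For $p\ge1$, let $\mathcal P_p$ be the space of $1\times r$ real polynomial vectors of degree less than $p$. Set
$$\mathcal N_p=\{a\in\mathcal P_p:\ a(z)U(z)\equiv0\},\qquad \kappa(p)=c-\dim\{a(1):a\in\mathcal N_p\}.$$
\end{definition}

If $a\in\mathcal N_p$, then $a(L)F_{t-1}$ does not depend on $t$. Thus the error term $a(1)F_{t-1}$ duplicates the lagged differences in \eqref{vecm}. The number $\kappa(p)$ counts the error terms that are not duplicated. The next statement is proved in Appendix \ref{app:nu}.

\begin{prop}\label{pkappa} Under Assumption \ref{a1}:
(i) $d\le\kappa(p)\le c$, and $\kappa(p)=c$ if and only if $\mathcal N_p=\{0\}$;
(ii) for $p\ge p_0$, $\kappa(p)$ is the least rank of $A(1)$ among the solutions of \eqref{rep} of degree at most $p$;
(iii) $\kappa(p)=d$ for all $p>p_0$.
\end{prop}

The usual motivation for singularity is that $F_t=(f_t'\ \cdots\ f_{t-s}')'$ stacks lags of a $q$-dimensional vector. The identities $F_{j+q,t}=F_{j,t-1}$ then give $r-q$ elements of $\mathcal N_2$ which are independent at $z=1$. Hence in this model $\kappa(p)=d$ for every $p\ge2$.

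\section{Asymptotic theory for singular VECMs}\label{sec:vecm}

\subsection{The estimator}

Let $\hat\Lambda$ be $\sqrt n$ times the matrix of the first $r$ orthonormal eigenvectors of $T^{-1}\sum_t\Delta x_t\Delta x_t'$, and set
$$\hat F_t=\hat\Lambda'x_t/n,\qquad R=\hat\Lambda'\Lambda/n .$$
Fix $p\ge1$ and $0\le k\le r$. Let $\hat\rho_1\ge\cdots\ge\hat\rho_r$ be the sample canonical correlations between $\Delta\hat F_t$ and $\hat F_{t-1}$, given a constant and $\Delta\hat F_{t-1},\dots,\Delta\hat F_{t-p+1}$, for $t=p,\dots,T$. Let $\hat\beta'\hat F_{t-1}$ be the first $k$ canonical variates. Given $\hat\beta$, estimate \eqref{vecm} by least squares, with $\hat F_t$ in place of $F_t$, and call $\hat A(z)$ the resulting polynomial in the levels. The columns of $\hat K$ are the first $q$ orthonormal eigenvectors of the residual covariance matrix, multiplied by the square roots of their eigenvalues. Lastly,
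$$\textstyle\sum_h\hat H_hz^h=\hat A(z)^{-1}\hat K .$$
We call this estimator VECM$(p,k)$. The choices $k=0$ and $k=r$ give the VAR in differences and the VAR in levels. The choice $k=c$ is that of Barigozzi, Lippi and Luciani (2021).

\begin{definition}\label{dcons} \textbf{(Consistency)}
For a random orthogonal $q\times q$ matrix $\hat O$, let $e_h=n^{-1/2}\|\hat\Lambda\hat H_h\hat O-\Lambda H_h\|$. The estimator is consistent at fixed horizons if, for some sequence $\hat O$, $e_h\pto0$ for each $h$. It is consistent at all horizons if, for some sequence $\hat O$, $\sup_{h\ge0}e_h\pto0$.
\end{definition}

The matrix $\hat O$ may depend on the true parameters. It represents the indeterminacy that is removed by structural restrictions.

\subsection{``Signal'' and ``noise'' regressors}\label{sec:coord}

Set $\delta=n^{-1/2}$ and define $\hat w_t$ by
$$y_t=R^{-1}\hat F_t=F_t+\delta\hat w_t .$$
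In Appendix \ref{app:pc} we show that $\hat w_t$ behaves like $w_t$. We separate stationary and integrated regressors, as in Sims, Stock and Watson (1990). In addition, we must isolate and rescale the regressors that would vanish if the factors were observed.

Drop the argument $p$ from $\mathcal P_p$, $\mathcal N_p$ and $\kappa(p)$. The regressors of the VAR in levels are $a(L)y_{t-1}$, $a\in\mathcal P$. Let
$$\mathcal D=\{a\in\mathcal P:a(1)=0\},\qquad \mathcal C=\{a\in\mathcal P:a(1)U(1)=0\}.$$
The space $\mathcal D$ gives the lagged differences, and $\mathcal D+\mathcal N\subseteq\mathcal C$. Choose a basis of $\mathcal P$ made of five blocks of rows, some of which may be empty:
\begin{center}
\begin{tabular}{llll}
block & basis of & variable & nature\\ \hline
$a^1$ & $\mathcal D$ modulo $\mathcal D\cap\mathcal N$ & $Z^1_t=a^1(L)y_t$ & differenced factors\\
$a^2$ & $\mathcal D\cap\mathcal N$ & $Z^2_t=\delta^{-1}a^2(L)y_t$ & differenced noise\\
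$a^3$ & $\mathcal C$ modulo $\mathcal D+\mathcal N$ & $Z^3_t=a^3(L)y_t$ & $\kappa$ error terms\\
$a^4$ & $\mathcal P$ modulo $\mathcal C$ & $Z^4_t=a^4(L)y_t$ & $q-d$ common trends\\
$a^5$ & $\mathcal N$ modulo $\mathcal D\cap\mathcal N$ & $Z^5_t=\delta^{-1}a^5(L)y_t$ & $c-\kappa$ noise trends
\end{tabular}
\end{center}
We call blocks 1, 3, 4 the {\it signal} and blocks 2, 5 the {\it noise}, with labels $s$ and $w$. Up to terms independent of $t$, $Z^w_t=a^w(L)\hat w_t$. Let $\zeta_t$ stack blocks 1, 2, 3, let $\tau_t$ stack blocks 4, 5, and let $Z_t=(\zeta_t'\ \tau_t')'$. The dimension of $\tau_t$ is $g=r-\kappa$.

Take $v_t$ independent of $u_t$. The {\it limit versions} of these variables are
$$Z^{\circ i}_t=\frac{a^i(L)U(L)}{1-L}u_t\ \ (i=1,3),\quad Z^{\circ2}_t=\frac{a^2(L)}{1-L}v_t,\quad \Delta Z_t^{\circ4}=a^4(L)U(L)u_t,\quad\Delta Z^{\circ5}_t=a^5(L)v_t .$$
No non-zero combination of the rows of $a^s$ belongs to $\mathcal N$, and the spectral density of $v_t$ is non-singular near frequency zero. Therefore $\Gamma_\zeta=\Var\zeta_t^\circ$ and $\Var\Delta\tau^\circ_t$ are non-singular.

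Let $\Phi\zeta^\circ_{t-1}$ and $\Phi_\tau\zeta^\circ_{t-1}$ be the projections of $\zeta_t^\circ$ and $\Delta\tau_t^\circ$ on $\zeta^\circ_{t-1}$. Neither matrix links signal and noise. The spectral radius of $\Phi$ is less than one. Indeed, if $x^*\Phi=\lambda x^*$ with $x\ne0$ and $|\lambda|\ge1$, then $x^*\zeta^\circ_t-\lambda x^*\zeta^\circ_{t-1}$ has variance $(1-|\lambda|^2)x^*\Gamma_\zeta x\le0$, so the autocovariances of $x^*\zeta_t^\circ$ could not tend to zero.

Replacing $\tau_t$ by $\tau_t+\Phi_\tau(I-\Phi)^{-1}\zeta_t$ amounts to another admissible choice of $a^4$ and $a^5$, and makes $\Phi_\tau$ vanish. After a change of basis within each of these two blocks, we can thus assume
\begin{equation}\label{norm}
\E\,\Delta\tau^\circ_t\zeta^{\circ\prime}_{t-1}=0,\qquad \Var\Delta\tau_t^\circ=I_g .
\end{equation}
Set $\eta'=a^4(1)U(1)$. Let $B$ be a Brownian motion on $[0,1]$ with the non-singular covariance matrix $\diag(\eta'\eta,\ a^5(1)\Omega_wa^5(1)')$, and let $\bar B=B-\int B$. Define
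\begin{equation}\label{NG}
N=\int dB\,\bar B'+\sum_{j\ge1}\E\,\Delta\tau_t^\circ\Delta\tau^{\circ\prime}_{t-j},\qquad \Gamma=\int\bar B\bar B',\qquad \Xi_j=\Pi_jN\Gamma^{-1},
\end{equation}
where $\Pi_j$ is the orthogonal projector on the first $j$ eigenvectors of $M=N\Gamma^{-1}N'$.

\subsection{Necessary and sufficient conditions for consistency}

\begin{prop}\label{main} \textbf{(Consistency of singular VECMs)}
Let Assumptions \ref{a1}--\ref{a3} hold, fix $p\ge1$ and $0\le k\le r$, and consider the condition
\begin{equation}\label{star}
p\ge p_0,\quad\text{and either $\kappa(p)=0$ or $T/n\to0$}.
\end{equation}
\begin{enumerate}
\item[(i)] VECM$(p,k)$ is consistent at fixed horizons if and only if \eqref{star} holds and $k\ge\kappa(p)$.
\item[(ii)] It is consistent at all horizons if and only if \eqref{star} holds and $k=\kappa(p)$.
\item[(iii)] Suppose that \eqref{star} holds and $k>\kappa(p)$. For any $\hat O$ such that $e_0\pto0$ and any $\varrho>0$,
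$$R^{-1}\hat H_{\lfloor\varrho T\rfloor}\hat O\ \Rightarrow\ U(1)\,\eta\,\big[\exp(\varrho\,\Xi_{k-\kappa(p)})\big]_*\,\eta',$$
where $[\,\cdot\,]_*$ is the upper-left $(q-d)\times(q-d)$ block. For almost every $\varrho$, this limit differs with probability one from the true long-run response $U(1)$.
\end{enumerate}
\end{prop}

The proof is in Appendix \ref{app:proofs}. We note three consequences.

\begin{enumerate}
\item[C1.] The VECM with the true cointegration rank, $k=c$, is consistent at all horizons only if $p=p_0$, $\mathcal N_{p_0}=\{0\}$ and $T/n\to0$. One superfluous lag destroys consistency. In the model with stacked factors it is inconsistent whenever it contains a lagged difference.
\item[C2.] Phillips (1998) obtains limits like that in (iii) for non-singular systems in which true unit roots are estimated instead of being imposed. Here the failure occurs although all the unit roots of $F_t$ are imposed. The limit law does not change when $\epsilon_t$ is multiplied by an arbitrarily small positive constant.
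\item[C3.] If $T/n\to0$, there is a simple valid rule: take any $p>p_0$ and one error term for each transitory shock. If $d=0$, this is the VAR in differences, and the condition $T/n\to0$ is not needed.
\end{enumerate}

\subsection{Rank determination and unrestricted VARs}

The next result describes what happens when the specification is chosen from the data.

\begin{prop}\label{prank} Let Assumptions \ref{a1}--\ref{a3} hold.
\begin{enumerate}
\item[(i)] For every $p\ge1$, $T\hat\rho^2_{\kappa(p)+1}=O_p(1)$. If $\kappa(p)>0$, then $\min(n,T)/(T\hat\rho^2_{\kappa(p)})=O_p(1)$.
\item[(ii)] Suppose that $d>0$ and that $T/n$ does not tend to zero. Let $p$, $k$ and the full-rank $r\times k$ matrix $\hat\beta$ be arbitrary functions of the data, with $p$ bounded. Then the resulting estimator is not consistent at fixed horizons.
\end{enumerate}
\end{prop}

By (i), the sequential trace test with critical values that diverge more slowly than $\min(n,T)$ selects $\kappa(p)$ with probability tending to one. For $p>p_0$ it therefore reports $r-d$ common trends when there are $q-d$. Nevertheless, the number it selects is the one required by Proposition \ref{main}(ii).

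By (ii), when $d>0$ and $T$ is comparable to $n$, nothing is gained by using a VAR in levels or a better estimator of the cointegration vectors.

\section{Estimation from the differenced Error Correction Mechanism}\label{sec:new}

Both failures come from using the levels of $\hat F_t$ as regressors. We now show that \eqref{rep} determines all the $H_h$, explicitly and stably, from finitely many autocovariances of $\Delta F_t$. Three of the ingredients are known: the realization algorithm of Ho and Kalman (1966), the use of lags as instruments in a differenced equation (Anderson and Hsiao, 1981), and minimum-norm solutions of singular Yule--Walker equations (Chen et al., 2011).

Fix any $p\ge p_0$ and set $m=rp$. If $A(z)=\sum_{i=0}^pA_iz^i$ solves \eqref{rep}, then
\begin{equation}\label{diff}
A(L)\Delta F_t=K(u_t-u_{t-1}),\qquad\text{so that}\qquad \sum_{i=0}^pA_i\gamma(j-i)=0\quad\text{for }j\ge2 .
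\end{equation}

{\it Step 1: the autocovariances.} By \eqref{diff}, the first $p$ block rows of the infinite Hankel matrix $[\gamma(i+j-1)]_{i,j\ge1}$ span its row space. Hence there is a minimal realization $\gamma(j)=C_0\Phi_0^{j-1}B_0$, $j\ge1$, of dimension at most $m$. The matrix $\Phi_0$ is stable because $\gamma(j)\to0$. Let
$$\mathcal H=[\gamma(i+j-1)],\qquad\mathcal H^\uparrow=[\gamma(i+j)],\qquad 1\le i\le p,\quad 1\le j\le m .$$
Then $\mathcal H=\mathcal O\mathcal R$ and $\mathcal H^\uparrow=\mathcal O\Phi_0\mathcal R$, where the observability matrix $\mathcal O$ has full column rank and the reachability matrix $\mathcal R$ has full row rank. With $^+$ denoting the Moore--Penrose inverse, $\Theta=\mathcal H^\uparrow\mathcal H^+=\mathcal O\Phi_0\mathcal O^+$ is stable, and
\begin{equation}\label{s1}
\gamma(j)=\text{upper-left $r\times r$ block of }\Theta^{j-1}\mathcal H,\qquad \gamma(-j)=\gamma(j)',\qquad j\ge1 .
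\end{equation}
This also gives $\Omega=\sum_{j\in\mathbb Z}\gamma(j)=U(1)U(1)'$.

{\it Step 2: an autoregressive polynomial.} With $A_0=I_r$, consider the linear system
\begin{equation}\label{sys}
\sum_{i=0}^pA_i\mathcal M_i=0,\qquad \mathcal M_i=\big(\gamma(2-i)\ \ \cdots\ \ \gamma(p+m-i)\ \ \Omega\big).
\end{equation}
Every solution of \eqref{rep} of degree at most $p$ solves \eqref{sys}. Conversely, let $A$ solve \eqref{sys}. For $j>p$,
$$\textstyle\sum_iA_i\gamma(j-i)=\big(\sum_iA_iC_0\Phi_0^{p-i}\big)\Phi_0^{j-p-1}B_0 .$$
By the Cayley--Hamilton theorem, $A(L)\Delta F_t$ is then orthogonal to $\Delta F_{t-j}$ for all $j\ge2$. By \eqref{diff}, applied to a true solution of \eqref{rep}, it is orthogonal to $u_{t-j}-u_{t-j-1}$ for all $j\ge2$. So the coefficients of $z^j$, $j\ge2$, in $A(z)U(z)$ are equal to one another, hence zero. The last block of \eqref{sys} gives $A(1)U(1)=0$, and \eqref{rep} follows. In particular, a solution of \eqref{rep} is
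\begin{equation}\label{s2}
(A_1\ \cdots\ A_p)=-\mathcal M_0\,\mathcal M^+,\qquad\mathcal M=(\mathcal M_1'\ \cdots\ \mathcal M_p')' .
\end{equation}

{\it Step 3: the responses.} We do not invert $A(z)$, so its roots play no role. By \eqref{diff}, for $l\ge0$,
$$\textstyle\sum_i\gamma(l+i)A_i'=\E\,\Delta F_{t+l}(u_t-u_{t-1})'K'=(U_l-U_{l+1})K' .$$
Summing over $l\ge j$ and then over $j\le h$,
\begin{equation}\label{s3}
P_h:=\sum_{l\ge0}\big(\min(l,h)+1\big)\sum_{i=0}^p\gamma(l+i)A_i'=H_hK' .
\end{equation}
In particular $P_0=KK'$.

\begin{definition}\label{dnew} \textbf{(Differenced-VECM estimator)}
Let $\vartheta=T^{-1/2}+n^{-1}$ and $\hat\gamma(j)=T^{-1}\sum_{t=j+1}^T\Delta\hat F_t\Delta\hat F_{t-j}'$. Replace $\gamma(0)$ and the blocks of $\mathcal H$ and $\mathcal H^\uparrow$ by the corresponding $\hat\gamma(j)$. Compute \eqref{s1}, \eqref{s2} and \eqref{s3} in this order, setting to zero the singular values below $\vartheta^{1/2}$ before each of the two pseudo-inversions. Call the result $\tilde P_h$. Let $\tilde V$ and the diagonal matrix $\tilde D$ contain the first $q$ orthonormal eigenvectors and eigenvalues of $(\tilde P_0+\tilde P_0')/2$. The estimator is
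$$\tilde H_h=\tilde P_h\tilde V\tilde D^{-1/2},\qquad 0\le h\le\infty .$$
Set $\tilde H_h=0$ if the estimate of $\Theta$ is not stable or $\tilde D$ is not positive definite.
\end{definition}

\begin{prop}\label{pnew} \textbf{(Optimal estimation at all horizons)}
Let Assumptions \ref{a1} and \ref{a2} hold, let $p\ge p_0$, and let $n,T\to\infty$ at any relative rate.
\begin{enumerate}
\item[(i)] There are orthogonal matrices $\tilde O$ such that
$$\sup_{0\le h\le\infty}n^{-1/2}\big\|\hat\Lambda\tilde H_h\tilde O-\Lambda H_h\big\|=O_p\big(T^{-1/2}+n^{-1}\big).$$
Let $\lambda_i$ and $\hat\lambda_i$ be the $i$-th rows of $\Lambda$ and $\hat\Lambda$. If $\lambda_i$ and $\E(\Delta\epsilon_{it}\Delta\epsilon_t')\Lambda$ are bounded in $n$, then $\sup_h\|\hat\lambda_i\tilde H_h\tilde O-\lambda_iH_h\|$ has the same rate.
\item[(ii)] With probability tending to one, exactly $q-d$ singular values of $\tilde H_\infty$ exceed $\vartheta^{1/2}$.
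\item[(iii)] Statement (i) continues to hold if $F_t$ is multiplied by a scalar in $[1,2]$ depending on $T$. Even with Gaussian shocks, no estimator has error $e_0=o_p(T^{-1/2}+n^{-1})$ for all such scalars and all $\epsilon_t$ fulfilling Assumption \ref{a2}.
\end{enumerate}
\end{prop}

\begin{proof}
By Lemma \ref{lpc} in the Appendix, $R'R\pto I_r$ and $\hat\gamma(j)=R\gamma(j)R'+O_p(\vartheta)$. For every invertible $R$, Steps 1--3 apply to the autocovariances $R\gamma(j)R'$ and yield $RH_hK'R'$. The ranks of $\mathcal H$ and $\mathcal M$ do not depend on $R$. For $R$ in a compact set of invertible matrices, their non-zero singular values are bounded away from zero, and $\|\Theta^j\|$ decays geometrically, uniformly in $R$.

Suppose that $\hat Y=Y+O_p(\vartheta)$ and that the non-zero singular values of $Y$ are bounded away from zero. By Weyl's inequality, with probability tending to one the truncated $\hat Y$ has the rank of $Y$ and is within $O_p(\vartheta)$ of it. For matrices of equal rank, $\|Y_1^+-Y_2^+\|\le3\|Y_1^+\|\|Y_2^+\|\|Y_1-Y_2\|$, see Stewart and Sun (1990, Ch.\ III). So the truncated pseudo-inverse is $Y^++O_p(\vartheta)$.

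Applied to $\mathcal H$, this shows that $\Theta$ is estimated with error $O_p(\vartheta)$. Since $\Theta$ is stable, the error in \eqref{s1} is at most $O_p(\vartheta)\varsigma^{j}$, for some $\varsigma<1$ and all $j$ simultaneously. Thus $\Omega$, the matrices $\mathcal M_i$ and the solution \eqref{s2} are estimated with error $O_p(\vartheta)$. As $\sum_l(l+1)\varsigma^l<\infty$,
$$\sup_h\|\tilde P_h-RH_hK'R'\|=O_p(\vartheta).$$
Let $Y=K'R'\tilde V\tilde D^{-1/2}$. The case $h=0$ gives $\tilde D^{-1}=O_p(1)$ and $Y'Y=I_q+O_p(\vartheta)$. Hence $Y=\tilde O'+O_p(\vartheta)$ with $\tilde O$ orthogonal, and
$$\sup_h\|\tilde H_h\tilde O-RH_h\|=O_p(\vartheta).$$
Lemma \ref{lpc} now gives (i), and Weyl's inequality gives (ii). A scalar in $[1,2]$ does not affect the bounds in Lemma \ref{lpc} and can be absorbed in $R$.

For the lower bound, let $u_t$ and $\nu_t$ be Gaussian, with zero initial values. An estimator with $e_0=o_p(\vartheta)$ also estimates the number $n^{-1/2}\|\Lambda K\|$, which tends to $\|K\|>0$, with error $o_p(\vartheta)$. Passing to a subsequence, we can assume that one of the two terms of $\vartheta$ is always the larger.

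If $T^{-1/2}\ge n^{-1}$, the estimator would distinguish $F_t$ from $(1+T^{-1/2})F_t$ with probability tending to one. The vector $(\Delta F_1,\dots,\Delta F_T)$ is Gaussian of rank at most $rT$. So the Kullback--Leibler divergence between the two laws of the data is at most $rT\cdot O(T^{-1})$, a contradiction.

If $n^{-1}\ge T^{-1/2}$, let $F^*_t$ be an independent copy of $F_t$. The models
$$\Lambda F_t+(\epsilon_t+n^{-1/2}\Lambda F_t^*)\qquad\text{and}\qquad\Lambda(1+n^{-1})^{1/2}F_t+\epsilon_t$$
both fulfill Assumption \ref{a2} and have the same law. Their values of $n^{-1/2}\|\Lambda K\|$ differ by an amount of exact order $n^{-1}$, again a contradiction.
\end{proof}

\section{Summary and conclusions}\label{sec:end}

A singular $I(1)$ vector has many Error Correction representations, all with the same impulse responses. They are not equivalent for estimation when the vector is extracted from a panel with a non-vanishing share of idiosyncratic unit roots. Only the least number of error terms gives consistency at all horizons. Beyond the minimal lag order, this is the number of transitory shocks, and it is smaller than the cointegration rank by $r-q$. If any error term is needed, $T/n$ must also tend to zero.

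The finite VECM is nonetheless a sound basis for estimation if it is used in differences. It then yields all the responses at the rate $T^{-1/2}+n^{-1}$, with no restriction on $T/n$ or on the number of idiosyncratic unit roots.

Our results are asymptotic, for fixed factor dynamics and bounded lag order. Propositions \ref{main} and \ref{prank} do not cover a singular $\Omega_w$, and we have not studied the finite-sample choice of the threshold in Definition \ref{dnew}.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small
\item Anderson, B.\,D.\,O. and M. Deistler (2008). Properties of zero-free transfer function matrices. {\it SICE Journal of Control, Measurement, and System Integration} 1, 284--292.
\item Anderson, T.\,W. and C. Hsiao (1981). Estimation of dynamic models with error components. {\it Journal of the American Statistical Association} 76, 598--606.
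\item Bai, J. and S. Ng (2004). A PANIC attack on unit roots and cointegration. {\it Econometrica} 72, 1127--1177.
\item Barigozzi, M., M. Lippi and M. Luciani (2015). Dynamic factor models, cointegration, and error correction mechanisms. arXiv:1510.02399.
\item Barigozzi, M., M. Lippi and M. Luciani (2021). Large-dimensional dynamic factor models: estimation of impulse-response functions with $I(1)$ cointegrated factors. {\it Journal of Econometrics} 221, 455--482. arXiv:1602.02398.
\item Barigozzi, M. and M. Luciani (2019). Quasi maximum likelihood estimation of non-stationary large approximate dynamic factor models. arXiv:1910.09841.
\item Chen, W., B.\,D.\,O. Anderson, M. Deistler and A. Filler (2011). Solutions of Yule--Walker equations for singular AR processes. {\it Journal of Time Series Analysis} 32, 531--538.
\item Deistler, M. and M. Wagner (2017). Cointegration in singular ARMA models. {\it Economics Letters} 155, 39--42.
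\item Duffy, J.\,A. and D.\,F. Hendry (2017). The impact of integrated measurement errors on modeling long-run macroeconomic time series. {\it Econometric Reviews} 36, 568--587.
\item Forni, M., L. Gambetti, M. Lippi and L. Sala (2026). Common components structural VARs. {\it Journal of Business \& Economic Statistics} 44, 39--52.
\item Forni, M., D. Giannone, M. Lippi and L. Reichlin (2009). Opening the black box: structural factor models with large cross sections. {\it Econometric Theory} 25, 1319--1347.
\item Ho, B.\,L. and R.\,E. Kalman (1966). Effective construction of linear state-variable models from input/output functions. {\it Regelungstechnik} 14, 545--548.
\item Johansen, S. (1991). Estimation and hypothesis testing of cointegration vectors in Gaussian vector autoregressive models. {\it Econometrica} 59, 1551--1580.
\item Kurtz, T.\,G. and P. Protter (1991). Weak limit theorems for stochastic integrals and stochastic differential equations. {\it Annals of Probability} 19, 1035--1070.
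\item Lata\l a, R. (2005). Some estimates of norms of random matrices. {\it Proceedings of the American Mathematical Society} 133, 1273--1282.
\item Phillips, P.\,C.\,B. (1998). Impulse response and forecast error variance asymptotics in nonstationary VARs. {\it Journal of Econometrics} 83, 21--56.
\item Phillips, P.\,C.\,B. and V. Solo (1992). Asymptotics for linear processes. {\it Annals of Statistics} 20, 971--1001.
\item Sims, C.\,A., J.\,H. Stock and M.\,W. Watson (1990). Inference in linear time series models with some unit roots. {\it Econometrica} 58, 113--144.
\item Stewart, G.\,W. and J.-G. Sun (1990). {\it Matrix Perturbation Theory}. Academic Press.
\end{list}

\appendix
\numberwithin{equation}{section}

\section{Proofs}\label{app:proofs}

\subsection{The principal components}\label{app:pc}

Denote the Frobenius and nuclear norms by $\|\cdot\|_F$ and $\|\cdot\|_*$. Let $a$ and $b$ be vectors of $T$ consecutive values of scalar linear processes in $(u_t,\nu_t)$, whose coefficient norms have bounded sums. They are images of the sequence of shocks under operators of bounded norm. Independence and finite fourth moments therefore give, for deterministic $Q$,
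\begin{equation}\label{quad}
|\E\,a'Qb|\le C\|Q\|_*,\qquad\Var(a'Qb)\le C\|Q\|_F^2,\qquad \E\|Qa\|^2\le C\|Q\|_F^2 .
\end{equation}
Let $X$, $\hat X$, $W$, $\hat W$ be the $T\times r$ matrices with rows $\Delta F_t'$, $\Delta\hat F_t'$, $\Delta w_t'$, $\Delta\hat w_t'$. Let $\mathcal E$ be the $n\times T$ matrix with columns $\Delta\epsilon_t$. By Lata\l a (2005), an $l\times T$ matrix of i.i.d.\ centered entries with finite fourth moment has expected norm $O(\sqrt l+\sqrt T)$. Assumption \ref{a2} then gives
\begin{equation}\label{Enorm}
\|\mathcal E\|=O_p(\sqrt n+\sqrt T).
\end{equation}
The eigenvector equation for $\hat\Lambda$ reads
\begin{equation}\label{eig}
\hat\Lambda=T^{-1}(\Lambda X'+\mathcal E)\hat X\hat\gamma(0)^{-1},\qquad \hat X=XR'+\mathcal E'\hat\Lambda/n .
\end{equation}

\begin{lemma}\label{lpc}
Under Assumptions \ref{a1} and \ref{a2}, $R'R\pto I_r$, $n^{-1/2}\|\hat\Lambda R-\Lambda\|=O_p(\vartheta)$, and $\hat\gamma(j)=R\gamma(j)R'+O_p(\vartheta)$ for each $j$. Under the additional condition in Proposition \ref{pnew}(i), $\hat\lambda_iR-\lambda_i=O_p(\vartheta)$.
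\end{lemma}

\begin{proof}
Expand $(nT)^{-1}\sum_t\Delta x_t\Delta x_{t-j}'$. By \eqref{quad}, the factor term is $\Lambda\gamma(j)\Lambda'/n+O_p(T^{-1/2})$ in norm. Conditioning on $\mathcal E$ gives $\E\|\sum_t\Delta\epsilon_t\Delta F_{t\pm j}'\|_F^2=O(nT)$, so the cross terms are $O_p(T^{-1/2})$. By \eqref{Enorm}, the idiosyncratic term is $O_p(T^{-1}+n^{-1})$. Thus
$$\Big\|(nT)^{-1}\sum_t\Delta x_t\Delta x'_{t-j}-\Lambda\gamma(j)\Lambda'/n\Big\|=O_p(\vartheta).$$
Multiplying by $\delta\hat\Lambda'$ and $\delta\hat\Lambda$ gives the claim on $\hat\gamma(j)$. For $j=0$, the Davis--Kahan theorem shows that the projectors on the column spaces of $\hat\Lambda$ and $\Lambda$ differ by $O_p(\vartheta)$. As $\hat\Lambda R$ is the projection of $\Lambda$ on the former, the first two claims follow.

For the last claim take the $i$-th row of \eqref{eig}. We have $T^{-1}X'\hat X\hat\gamma(0)^{-1}R=I_r+O_p(\vartheta)$. If $\mathcal E_i$ is the $i$-th row of $\mathcal E$, then
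$$T^{-1}\mathcal E_i\hat X=T^{-1}\mathcal E_iXR'+\delta T^{-1}\mathcal E_iWR^{-1}+(nT)^{-1}\mathcal E_i\mathcal E'(\hat\Lambda R-\Lambda)R^{-1}.$$
The first term is $O_p(T^{-1/2})$. In the second, $\delta T^{-1}\mathcal E_iW$ has mean $O(n^{-1})$ and variance $O(1/(nT))$. The third is $o_p(\vartheta)$, by \eqref{Enorm} and $\|\mathcal E_i\|=O_p(\sqrt T)$.
\end{proof}

Since $H_h$ is bounded, Lemma \ref{lpc} shows that in Definition \ref{dcons} we may replace $e_h$ by $\|R^{-1}\hat H_h\hat O-H_h\|$.

From now on Assumptions \ref{a1}--\ref{a3} hold. Call a series {\it regular} if it has the form
$$\varphi_t=b(L)u_t+b^*_n(L)\Delta\hat w_t,$$
where $b$ is rational with no poles in $|z|\le1$, and the $b_n^*$ are deterministic polynomials of degree less than $p$ converging to some $b^*$. Its limit version is $\varphi^\circ_t=b(L)u_t+b^*(L)v_t$. Set $\varphi^\Sigma_t=\sum_{s=p}^{t-1}\varphi_s$ and $B_\varphi=b(1)B_u+b^*(1)B_w$, where $B_u$ and $B_w$ are independent Brownian motions with covariances $I_q$ and $\Omega_w$. For any two series, $\ip\cdot\cdot$ denotes $T^{-1}$ times the sum over $t=p,\dots,T$ of their demeaned cross products.

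\begin{lemma}\label{lmom}
Jointly for any finite set of regular series,
$$\ip\varphi\psi\pto\E\,\varphi_t^\circ\psi_t^{\circ\prime},\qquad T^{-1}\ip{\varphi^\Sigma}{\psi^\Sigma}\Rightarrow\int\bar B_\varphi\bar B_\psi',\qquad\ip\varphi{\psi^\Sigma}\Rightarrow\int dB_\varphi\bar B_\psi'+\sum_{j\ge1}\E\,\varphi^\circ_t\psi^{\circ\prime}_{t-j}.$$
\end{lemma}

\begin{proof}
First replace $\hat w$ by $w$. The series are then linear processes with uniformly 1-summable coefficients and convergent autocovariances. The limits follow as usual from the Beveridge--Nelson decomposition (Phillips and Solo, 1992). Indeed, the martingale parts are linear in $(u_t,\ \delta\Lambda'\sum_jD_{n,j}\nu_t)$. This vector is i.i.d.\ in $t$, has bounded fourth moments, and its covariance tends to $\diag(I_q,\Omega_w)$. So the functional central limit theorem and the convergence of stochastic integrals (Kurtz and Protter, 1991, Theorem 2.2) apply. Sample covariances of stationary parts have variance $O(T^{-1})$ by \eqref{quad}.

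It remains to show that the replacement changes each moment by $o_p(1)$. Let $Y=X+\delta\hat W$, so that $\hat X=YR'$ and $\hat W=\delta\mathcal E'\hat\Lambda R'^{-1}$. Substituting \eqref{eig},
$$\hat W=WM_1+\mathcal GYM_2,\qquad \mathcal G=\frac{\mathcal E'\mathcal E}{T\sqrt n},\quad M_2=R'\hat\gamma(0)^{-1}R'^{-1},\quad M_1=T^{-1}X'YM_2 .$$
By \eqref{Enorm}, $\|\delta\hat W\|=o_p(\sqrt T)$. With Lemma \ref{lpc}, this gives $M_2\pto\gamma(0)^{-1}$ and $M_1\pto I_r$. By Assumption \ref{a3}(b),
$$\|\mathcal G\|=O_p(\sqrt n/T+\delta)=o_p(1/\log T).$$
Hence $\|\hat W\|=O_p(\sqrt T)$, and
\begin{equation}\label{What}
\hat W=WM_1+\mathcal GXM_2+W_0,\qquad\|W_0\|=\|\delta\mathcal G\hat WM_2\|=O_p(T^{-1/2}+\sqrt T/n)=o_p(1).
\end{equation}

Each entry of the three moments is a finite combination, with bounded coefficients, of forms $T^{-1}a'Qb$. Here each of $a$ and $b$ is a column of $\hat W$ or a linear process in $u_t$. The matrix $Q$ is a product of shift, demeaning and partial-sum matrices, divided by $T$ in the second moment. The $j$-th singular value of the $T\times T$ partial-sum matrix is at most $CT/j$. So in all three cases
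$$\|Q\|_F\le CT,\qquad\|Q\|_*\le CT\log T .$$
Insert \eqref{What} and apply \eqref{quad} conditionally on $\mathcal E$ where needed. If $b$ is a linear process in $u_t$, or a column of $W$, $\mathcal GX$ or $W_0$, then $\|Qb\|$ and $\|Q'b\|$ are $O_p(T)$. There are three kinds of additional forms.
\begin{enumerate}
\item[(a)] Those containing $W_0$ are $O_p(\|W_0\|)$.
\item[(b)] Those pairing $\mathcal GX$ with $W$ have conditional mean zero and conditional standard deviation $O_p(\|\mathcal G\|)$.
\item[(c)] Those pairing $\mathcal GX$ with itself or with a linear process in $u_t$ have conditional mean $O_p(\|\mathcal G\|\log T)$ and conditional standard deviation $O_p(\|\mathcal G\|)$.
\end{enumerate}
All are $o_p(1)$. Lastly, $M_1$ can be replaced by $I_r$ because the moments formed with $W$ are $O_p(1)$.
\end{proof}

\subsection{The vector $Z_t$}

Since the rows of $a^s$ and $a^w$ form a basis of $\mathcal P$, there are constant matrices with $I_r=C_sa^s(z)+C_wa^w(z)$. Let $G_h$ be the coefficient of $z^h$ in $a^s(z)H(z)$. Then
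\begin{equation}\label{out}
y_t=C_sZ^s_t+\delta C_wZ^w_t,\qquad H_h=C_sG_h .
\end{equation}
Likewise, $H_{h-1},\dots,H_{h-p+1}$ are fixed linear functions of $G_h$. The columns of the $G_h$, $h\ge0$, span the whole signal space, because no non-zero combination of the rows of $a^s$ annihilates $H(z)$. Let $\Phi_s$ be the part of $\Phi$ in blocks 1 and 3.

\begin{lemma}\label{lpop}
A matrix $\Psi_s$ with $G_{h+1}=\Psi_sG_h$ for all $h\ge0$ exists if and only if $p\ge p_0$. In that case $\Psi_s=\diag(\Phi_s,I_{q-d})$, block 4 of $G_h$ equals $\eta'$ for every $h$, and $\eta'\eta=I_{q-d}$. Moreover, the residual of the projection of $\Delta Z_t^{\circ s}$ on $\zeta^\circ_{t-1}$ is $G_0u_t$.
\end{lemma}

\begin{proof}
If $\Psi_s$ exists, then $H_{h+1}=C_s\Psi_sG_h$, so $A(z)=I_r-zC_s\Psi_sa^s(z)$ solves \eqref{rep}. Conversely, if $p\ge p_0$, then $H_{h+1}$ is a fixed linear function of $H_h,\dots,H_{h-p+1}$, so $G_{h+1}$ is a fixed linear function of $G_h$.

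As $h\to\infty$, blocks 1 and 3 of $G_h$ tend to zero and block 4 tends to $\eta'$, which has full row rank. Hence the last block column of $\Psi_s$ is $(0\ \,I)'$. Write the first as $(\Phi_*'\ \,\Phi_{**}')'$, and let $\zeta_t^{\circ s}$ consist of blocks 1 and 3 of $\zeta^\circ_t$. The recursion for $G_h$ says that
$$\begin{pmatrix}\zeta_t^{\circ s}\\ \Delta Z_t^{\circ4}\end{pmatrix}=\begin{pmatrix}\Phi_*\\ \Phi_{**}\end{pmatrix}\zeta^{\circ s}_{t-1}+G_0u_t .$$
Thus $\Phi_*=\Phi_s$ and, by \eqref{norm}, $\Phi_{**}=0$. Block 4 of $G_h$ is then constant, so $\Delta Z^{\circ4}_t=\eta'u_t$, and \eqref{norm} gives $\eta'\eta=I_{q-d}$.
\end{proof}

Inside sample moments, levels are dated $t-1$ and differences are dated $t$. Let $\iota=(0\ \,0\ \,I_\kappa)$ select block 3 of $\zeta$, and let
$$J=\ip\zeta\tau\ip\tau\tau^{-1},\qquad\tilde\zeta_t=\zeta_t-J\tau_t .$$

\begin{lemma}\label{lZ}
(a) $\ip{\Delta Z}\tau$, $\ip{Z^1}\tau$ and $\ip{Z^2}\tau$ are $O_p(1)$, $J=o_p(1)$, and $(\ip{\Delta\tau}\tau,\,T^{-1}\ip\tau\tau)\Rightarrow(N,\Gamma)$.

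(b) The sample covariances of $\Delta Z$, $Z^1$ and $Z^2$ with $\Delta Z$, $\zeta$ and $\tilde\zeta$ converge in probability to the covariances of the limit versions, with $\zeta^\circ$ as the limit version of $\tilde\zeta$.

(c) $\ip{\tilde\zeta}{\tilde\zeta}=\Gamma_\zeta+(T/n)\,\iota'\Upsilon_T\iota+o_p(1)$, where the $\kappa\times\kappa$ matrix $\Upsilon_T\ge0$ converges in distribution to an almost surely non-singular matrix.

(d) If $\kappa=0$ or $T/n\to0$, then $\tilde\zeta_{t-1}$ differs from a regular series with limit version $\zeta_{t-1}^\circ$ by a term whose sample variance is $o_p(1)$.
\end{lemma}

\begin{proof}
The series $\Delta Z_t$ is regular. Up to terms independent of $t$,
$$\tau_{t-1}=(\Delta\tau)^\Sigma_t,\qquad\zeta_{t-1}=\varphi_t+\delta\,\iota'\psi_t^\Sigma,$$
where $\varphi_t$ is regular with $\varphi^\circ_t=\zeta^\circ_{t-1}$, and $\psi_t=a^3(1)\Delta\hat w_t$. Lemma \ref{lmom} gives (a), with $J=O_p(T^{-1}+\delta)$, and (b).

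Let a tilde denote the residual of the regression on $\tau_{t-1}$. By Lemma \ref{lmom}, $\varphi-\tilde\varphi$ has sample variance $O_p(T^{-1})$, and $\ip{\tilde\varphi}{\tilde\psi^\Sigma}=O_p(1)$. This gives the expansion in (c), and (d), with $\Upsilon_T=T^{-1}\ip{\tilde\psi^\Sigma}{\tilde\psi^\Sigma}$. The rows of $a^3$ and $a^5$ are independent modulo $\mathcal D$, so those of $a^3(1)$ and $a^5(1)$ are independent. Hence the Brownian motion $(a^3(1)B_w,\ \eta'B_u,\ a^5(1)B_w)$ is non-degenerate, and the limit of $\Upsilon_T$ is almost surely non-singular.
\end{proof}

In particular, the sample covariance matrix of $(\tilde\zeta,\ T^{-1/2}\tau)$ is block diagonal and its inverse is $O_p(1)$, whatever the behavior of $T/n$.

\subsection{Necessity in Proposition \ref{main}(i), and Proposition \ref{prank}(ii)}\label{app:nec}

Here $\hat\beta$ is any full-rank $r\times k$ matrix depending on the data. Let $\hat e_t$ be the residual of the fitted model written for $y_t$. Its companion form, in the coordinates $Z_t$, is
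$$Z_t=\text{constant}+\hat\Psi Z_{t-1}+Q_n\hat e_t,$$
where $Q_n$ is the coefficient of $y_t$ in $Z_t$. The lagged differences span the same space as $(Z^1_{t-1},Z^2_{t-1})$, and $\Delta Z_t-Q_n\Delta y_t$ belongs to that space. Therefore $(\hat\Psi-I)Z_{t-1}$ and $Q_n\hat e_t$ are the fit and the residual of the least-squares regression of $\Delta Z_t$ on the regressors of the VECM. Both have sample variance $O_p(1)$. Write the fit as
$$\hat\Psi_1\tilde\zeta_{t-1}+\hat\Psi_2\tau_{t-1}.$$
By Lemma \ref{lZ}, $\hat\Psi_1=O_p(1)$ and $\hat\Psi_2=O_p(T^{-1/2})$. So $\hat\Psi=O_p(1)$, and the columns of $\hat\Psi-I$ that multiply $\tau$, namely $\hat\Psi_2-\hat\Psi_1J$, are $o_p(1)$.

The normal equation for the regressor $Z^2$ is
$$\ip{\Delta Z}{Z^2}=\hat\Psi_1\ip{\tilde\zeta}{Z^2}+\hat\Psi_2\ip\tau{Z^2}.$$
Signal and noise have independent limit versions. Taking the signal rows and using Lemma \ref{lZ}, we find that the coefficients of $Z^2$ in the signal equations are $o_p(1)$. Hence
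\begin{equation}\label{sw}
\hat\Psi_{sw}=o_p(1).
\end{equation}

By the definition of $\hat K$, $R^{-1}\hat K=\ip{\hat e}{\hat u}$, where $\hat u_t$ contains the first $q$ standardized principal components of $R\hat e_t$ (a component with zero variance is set to zero). The estimated responses of $Z_t$ are
\begin{equation}\label{Ghat}
\hat G_h=\hat\Psi^h\hat G_0,\qquad\hat G_0=\ip{Q_n\hat e}{\hat u}=O_p(1),\qquad R^{-1}\hat H_h=C_s\hat G_h^s+\delta C_w\hat G^w_h .
\end{equation}
By \eqref{sw}, $\hat G^s_{h+1}=\hat\Psi_{ss}\hat G_h^s+o_p(1)$ for each $h$.

Suppose now that the estimator is consistent at fixed horizons. The matrix $\hat G_h^s$ is a fixed linear function of $R^{-1}\hat H_h,\dots,R^{-1}\hat H_{h-p+1}$, so $\hat G_h^s\hat O\pto G_h$. It follows that $\hat\Psi_{ss}G_h\pto G_{h+1}$ for each $h$. As the $G_h$ span the signal space, $\hat\Psi_{ss}$ converges in probability to a constant matrix $\Psi_s$ with $\Psi_sG_h=G_{h+1}$ for all $h$. By Lemma \ref{lpop}, $p\ge p_0$ and $\Psi_s=\diag(\Phi_s,I_{q-d})$.

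If $\kappa=0$ there is nothing more to prove. Otherwise, set
\begin{equation}\label{sigma}
\sigma_t=\iota(\Phi-I)^{-1}\zeta_t .
\end{equation}
This involves only blocks 1 and 3, and the projection of $\Delta\sigma_t^\circ$ on $\zeta_{t-1}^\circ$ is $Z^{\circ3}_{t-1}$. By what we have just proved, the fitted value of $\Delta\sigma_t$ is
$$f_t=(\iota+o_p(1))\tilde\zeta_{t-1}+O_p(T^{-1/2})\tau_{t-1}.$$
The coefficient of $Z^3_{t-1}$ in $f_t$ tends to $I_\kappa$. It has rank at most $k$, because $Z^3_{t-1}$ enters only through the $k$ error terms. Hence $k\ge\kappa$.

Next, $f_t$ is a least-squares fit, so Lemma \ref{lZ}(a,b) gives
$$\ip ff=\ip f{\Delta\sigma}\pto\iota\Gamma_\zeta\iota' .$$
On the other hand, by Lemma \ref{lZ}(c),
$$\tr\ip ff\ \ge\ \tr(\iota\Gamma_\zeta\iota')+(T/n)(1+o_p(1))\tr\Upsilon_T+o_p(1).$$
Since $1/\tr\Upsilon_T=O_p(1)$, we conclude that $T/n\to0$. This proves necessity in Proposition \ref{main}(i).

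The argument uses only $O_p$ and $o_p$ bounds. These remain valid along subsequences, and conditionally on events whose probability is bounded away from zero. For Proposition \ref{prank}(ii), take a subsequence along which $T/n$ is bounded away from zero and one pair $(p,k)$ is selected with probability bounded away from zero. Condition on that selection. As $\kappa(p)\ge d>0$, consistency would imply $T/n\to0$, a contradiction.\qed

\subsection{Proof of Proposition \ref{prank}(i)}\label{app:cc}

Let $\xi_t=(\Delta\tau_t'\ \,\Delta\sigma_t')'$, with $\sigma_t$ as in \eqref{sigma}. Its dimension is $g+\kappa=r$, and it equals a square matrix times $\Delta y_t$, plus lagged differences. A subscript $D$ on a sample moment means that the lagged differences have been partialled out.

The matrix $S=\ip\xi\xi_D$ converges in probability, and $S_{\tau\tau}\pto I_g$ by \eqref{norm}. The limit of $S$ is non-singular. To see this, suppose that $x_\tau'\Delta\tau^\circ_t+x_\sigma'\Delta\sigma_t^\circ$ is a combination of $Z^{\circ1}_{t-1}$ and $Z^{\circ2}_{t-1}$. Then it equals its projection on $\zeta_{t-1}^\circ$, which is $x_\sigma'Z^{\circ3}_{t-1}$. This forces $x_\sigma=0$, and then $x_\tau=0$.

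So the square matrix above is invertible for large $n$, and the canonical analysis can be carried out with $\xi_t$ in place of $\Delta\hat F_t$. The $\hat\rho_j^2$ solve $\det(\rho^2S-\mathcal L)=0$, where $\mathcal L$ is the part of $S$ explained by $(Z^3,\tau)$. We have $\mathcal L=\mathcal L_\tau+\mathcal L_3$, with
$$\mathcal L_\tau=\ip\xi\tau_D\ip\tau\tau_D^{-1}\ip\tau\xi_D,\qquad\mathcal L_3=S_3\hat\Sigma_3^{-1}S_3',$$
where $S_3=\ip\xi{Z^3}_{D,\tau}$ and $\hat\Sigma_3=\ip{Z^3}{Z^3}_{D,\tau}$ have $\tau$ partialled out as well. Let $\Sigma_3>0$ be the residual variance of $Z^{\circ3}$ given $Z^{\circ1}$ and $Z^{\circ2}$. Lemma \ref{lZ} gives
\begin{equation}\label{L}
T\mathcal L_\tau=O_p(1),\qquad S_3\pto\begin{pmatrix}0\\ \Sigma_3\end{pmatrix},\qquad\hat\Sigma_3=\Sigma_3+(T/n)\Upsilon_T+o_p(1).
\end{equation}
As $\rank\mathcal L_3\le\kappa$, Weyl's inequality gives $T\hat\rho_{\kappa+1}^2=O_p(1)$. As $\mathcal L\ge\mathcal L_3$, we have $\hat\rho_\kappa^{-2}=O_p(\|\hat\Sigma_3\|)=O_p(1+T/n)$.\qed

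\subsection{The matrices $M$ and $\Xi_j$}

\begin{lemma}\label{lXi}
With probability one, $M$ has simple eigenvalues and the $(1,1)$ entry of $\Xi_j$ is non-zero for $j=1,\dots,g$.
\end{lemma}

\begin{proof}
Call a pair $(N,\Gamma)$ with symmetric $\Gamma$ {\it good} if $\Gamma$ is invertible, $M=N\Gamma^{-1}N'$ has simple eigenvalues $\mu_1,\dots,\mu_g$, and $(\Pi N\Gamma^{-1})_{11}\ne0$ for every non-empty sum $\Pi$ of its eigenprojectors. The $i$-th eigenprojector is $\prod_{l\ne i}(M-\mu_lI)/(\mu_i-\mu_l)$. So the product of the numbers $(\Pi N\Gamma^{-1})_{11}$ over all $\Pi$ is a symmetric rational function of the $\mu_i$. Multiplying it by high powers of $\det\Gamma$ and of the discriminant of $M$, we obtain a polynomial $\pi(N,\Gamma)$ that is non-zero exactly at the good pairs. Thus the good pairs form an open set. This set is invariant under a common positive rescaling of $N$ and $\Gamma$.

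We first find a smooth path $f$ with $f(0)=0$ such that $(N_f,\Gamma_f)=(\int\dot f\bar f',\ \int\bar f\bar f')$ is good. Let $f_0$ have coordinates $e^{lt}-1$, $l=1,\dots,g$, and let $D=\diag(1,\dots,g)$. Then $\Gamma_{f_0}>0$ and $N_{f_0}=D\Gamma_{f_0}$. For a positive diagonal matrix $D_1$, the path $D_1f_0$ has
$$N\Gamma^{-1}=D,\qquad M=D_1D\Gamma_{f_0}DD_1 .$$
The ordered eigenvalues of this $M$ are within fixed factors of the ordered entries of $D_1^2$. So they are simple for a suitable $D_1$. For the path $f=OD_1f_0$, with $O$ orthogonal, the numbers to be checked are $x'\Pi Dx$, where $x'$ is the first row of $O$ and $\Pi$ refers to $D_1f_0$. Since $\tr(\Pi D)>0$, none of these finitely many quadratic forms is identically zero. Hence some $O$ makes the pair good.

Now replace $B$ by $B+\lambda f$ in \eqref{NG}. The pair $(N,\Gamma)$ becomes a quadratic polynomial in $\lambda$ with leading coefficient $(N_f,\Gamma_f)$, and is therefore good for large $\lambda$. So $\pi$ is a non-zero polynomial in $\lambda$ and has finitely many roots. By Fubini's theorem there is a fixed $\lambda$ for which the pair is almost surely good. By the Cameron--Martin theorem, $B+\lambda f$ and $B$ have equivalent laws. Hence the pair is almost surely good for $\lambda=0$.
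\end{proof}

\subsection{Completion of the proof of Proposition \ref{main}}

Assume \eqref{star} and $k\ge\kappa$, and write $\Xi=\Xi_{k-\kappa}$. Then $\ip{\tilde\zeta}{\tilde\zeta}\pto\Gamma_\zeta$ and $\hat\Sigma_3\pto\Sigma_3$.

{\it The canonical vectors.} Let $\hat D$ be the diagonal matrix of the $g$ smallest $\hat\rho_j^2$, so that $T\hat D=O_p(1)$. Let $V=(V_\tau'\ \,V_\sigma')'$ satisfy
$$\mathcal LV=SV\hat D,\qquad V'SV=I_g .$$
Then $V=O_p(1)$ and $V'\mathcal L_3V\le\hat D$. By \eqref{L}, $V_\sigma=o_p(1)$, and therefore $V_\tau'V_\tau\pto I_g$. Again by \eqref{L}, there is a $g\times r$ matrix $(I_g\ \ o_p(1))$ that annihilates $S_3$. Premultiplying the eigenvector equation by $T$ times this matrix gives
$$M_TV_\tau=V_\tau\,T\hat D+o_p(1),\qquad M_T=T(\mathcal L_\tau)_{\tau\tau}.$$
By \eqref{norm} and Lemma \ref{lZ}, $\ip{\Delta\tau}\tau_D=\ip{\Delta\tau}\tau+o_p(1)$ and $\ip\tau\tau_D=\ip\tau\tau+O_p(1)$. So $M_T\Rightarrow M$.

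Let $V_\perp$ consist of the columns of $V$ associated with the $r-k$ smallest eigenvalues. By Lemma \ref{lXi} and continuity of eigenprojectors at a matrix with simple eigenvalues,
\begin{equation}\label{proj}
I_g-V_{\perp\tau}V_{\perp\tau}'\Rightarrow\Pi_{k-\kappa},
\end{equation}
jointly with the limits in Lemma \ref{lZ}(a).

{\it The coefficients.} Let $\omega_t$ be the sample projection of $V_\perp'\xi_t$ on the residual of $y_{t-1}$ given the lagged differences. Reduced-rank regression retains the effect of the levels on the first $k$ canonical variates of $\xi_t$, and sets it to zero for the others. So the VECM fit of $\Delta Z_t$ equals the unrestricted fit minus $\ip{\Delta Z}\xi_DV_\perp\omega_t$. Here
$$\ip\omega\omega=V_\perp'\mathcal LV_\perp=O_p(T^{-1}),\qquad\ip\omega\tau=V_\perp'\ip\xi\tau_D .$$
Since $\tilde\zeta$ and $\tau$ are orthogonal in the sample, we obtain
$$\hat\Psi_1\pto\begin{pmatrix}\Phi-I\\0\end{pmatrix},\qquad T\hat\Psi_2=\big(\ip{\Delta Z}\tau-\ip{\Delta Z}\xi_DV_\perp V_\perp'\ip\xi\tau_D\big)\big(T^{-1}\ip\tau\tau\big)^{-1}=O_p(1).$$
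Let $\Xi_T$ denote the last $g$ rows of $T\hat\Psi_2$. As $S_{\tau\tau}\pto I_g$ and $V_\sigma=o_p(1)$, \eqref{proj} gives $\Xi_T\Rightarrow\Xi$. In the coordinates $(\tilde\zeta,\tau)$, which differ from $(\zeta,\tau)$ by a transformation $I+o_p(1)$, the matrix $\hat\Psi$ becomes
$$\begin{pmatrix}\hat\Phi&T^{-1}\hat B\\ \hat\Phi_\tau&I_g+T^{-1}\Xi_T\end{pmatrix},\qquad\hat\Phi\pto\Phi,\quad\hat\Phi_\tau=o_p(1),\quad\hat B=O_p(1).$$

{\it The powers of $\hat\Psi$.} The matrices $\Phi$ and $I_g$ have disjoint spectra. So the last matrix has two complementary invariant subspaces converging to the coordinate subspaces. Write the second as the span of $(Y'\ \,I_g)'$, with $Y=o_p(1)$. Invariance means
$$\hat\Phi Y+T^{-1}\hat B=Y\big(I_g+T^{-1}\Xi_T+\hat\Phi_\tau Y\big).$$
Since $I-\Phi$ is invertible, $Y=O_p(T^{-1})$, and so $\hat\Phi_\tau Y=o_p(T^{-1})$. Therefore, for some $\hat Q\pto I$,
\begin{equation}\label{block}
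\hat\Psi=\hat Q\,\diag\Big(\Phi+o_p(1),\ I_g+T^{-1}\big(\Xi_T+o_p(1)\big)\Big)\,\hat Q^{-1}.
\end{equation}

{\it The impact matrix.} By Lemma \ref{lZ}(d), up to a term with vanishing sample variance, the residual $Q_n\hat e_t$ is a regular series. Its limit version is the residual of $\Delta Z_t^\circ$ on $\zeta^\circ_{t-1}$. By Lemma \ref{lpop}, the signal part of this is $G_0u_t$, and the noise part is independent of $u_t$. Using \eqref{out},
$$\ip{\hat e}{\hat e}\pto KK',\qquad\ip{Q_n\hat e}{\hat e}\pto\bar G_0K',$$
where $\bar G_0$ has signal part $G_0$ and noise part zero. As $\rank K=q$, we have $\hat u_t=Y_1'\hat e_t$ with $Y_1=O_p(1)$, and $\ip{\hat u}{\hat u}=I_q$ with probability tending to one. Hence $K'Y_1=\hat O'+o_p(1)$ for an orthogonal $\hat O$, and
\begin{equation}\label{G0}
\hat G_0\hat O\pto\bar G_0 .
\end{equation}

{\it Proof of (i).} By \eqref{block}, $\hat\Psi\pto\diag(\Phi,I_g)$. Then \eqref{Ghat}, \eqref{G0} and Lemma \ref{lpop} give $R^{-1}\hat H_h\hat O\pto C_s\Psi_s^hG_0=H_h$ for each $h$. Necessity was proved in Appendix \ref{app:nec}.

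{\it Proof of (iii).} Since $\rank K=q$, any other rotation with $e_0\pto0$ differs from $\hat O$ by $o_p(1)$. By \eqref{block},
$$\hat\Psi^{\lfloor\varrho T\rfloor}\Rightarrow\diag\big(0,\ \exp(\varrho\,\Xi)\big).$$
Letting $h\to\infty$ in $H_h=C_sG_h$ shows that the columns of $C_s$ for block 4 form the matrix $U(1)\eta$, and that $U(1)=U(1)\eta\eta'$. With \eqref{Ghat} and \eqref{G0}, this gives the stated limit. The matrices $U(1)\eta$ and $\eta$ have full column rank, so the limit equals $U(1)$ only if $[\exp(\varrho\,\Xi)]_*=I_{q-d}$. By Lemma \ref{lXi}, the $(1,1)$ entry of $\exp(\varrho\,\Xi)$ is almost surely a non-constant analytic function of $\varrho$. It equals one for at most countably many $\varrho$, and Fubini's theorem gives the last claim.

{\it Proof of (ii).} Necessity follows from (i) and (iii), because $H_{\lfloor\varrho T\rfloor}\to U(1)$. If $k=\kappa$, the kernel of $\hat A(1)$ has dimension at least $r-\kappa=g$. So $\hat\Psi$ has $g$ independent fixed vectors. With probability tending to one the first block in \eqref{block} is stable, and the second must then be exactly $I_g$. Consequently
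$$\sup_{h\ge0}\big\|\hat\Psi^h-\diag(\Phi^h,I_g)\big\|\pto0,$$
and the convergence in (i) is uniform in $h$.\qed

\section{Non uniqueness: proof of Proposition \ref{pkappa}}\label{app:nu}

Write $\mathcal N_p(1)=\{a(1):a\in\mathcal N_p\}$. This is a subspace of the left kernel of $U(1)$, which has dimension $c$.

(i) Elements of $\mathcal N_p$ that are independent at $z=1$ are independent for almost all $z$, and $U(z)$ has rank $q$ for almost all $z$. So $\dim\mathcal N_p(1)\le r-q$. A non-zero $a\in\mathcal N_p$, divided by the highest possible power of $1-z$, gives an element of $\mathcal N_p$ that does not vanish at $z=1$. Thus $\mathcal N_p(1)=\{0\}$ only if $\mathcal N_p=\{0\}$.

(ii) Let $A$ solve \eqref{rep} with degree at most $p$, and let $\mathcal A$ be its $rp\times rp$ companion matrix. The matrices $\mathbf H_h=(H_h'\ \cdots\ H'_{h-p+1})'$ satisfy $\mathbf H_{h+1}=\mathcal A\mathbf H_h$. Identifying a polynomial with the row of its coefficients, their columns span the annihilator of $\mathcal N_p$.

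Suppose that $x$ is annihilated by $A(1)$ and by $\mathcal N_p(1)$. Then $(x'\ \cdots\ x')'$ is fixed by $\mathcal A$ and is a finite sum $\sum_h\mathbf H_hb_h$. Applying $\mathcal A^j$ and letting $j\to\infty$ gives $x=U(1)\sum_hb_h$. So the rows of $A(1)$ and $\mathcal N_p(1)$ together span a space of dimension at least $c$, and $\rank A(1)\ge\kappa(p)$.

Conversely, the rows of $A(1)$ lie in the left kernel of $U(1)$. Adding $za(z)$, with $a\in\mathcal N_p$, to any row of $A(z)$ preserves \eqref{rep} and the bound on the degree. In this way all the rows of $A(1)$ can be moved into a fixed complement of $\mathcal N_p(1)$ in that kernel. The complement has dimension $\kappa(p)$.

(iii) Let $K_\perp$ be an $r\times(r-q)$ full-rank matrix orthogonal to $K$, and let $A$ have degree $p_0<p$. The rows of $K_\perp'A(z)$ belong to $\mathcal N_p$. They are independent at $z=0$, hence over the field of rational functions. Among all sets of $r-q$ elements of $\mathcal N_p$ that are independent over this field, choose one with the least sum of degrees. Suppose that a non-trivial constant combination $a(z)$ of its elements vanishes at $z=1$. Replacing an element of highest degree among those involved by $a(z)/(1-z)$ preserves independence and lowers the sum of degrees, a contradiction. Hence $\dim\mathcal N_p(1)=r-q$ and $\kappa(p)=d$.\qed

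\end{document}
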